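# The Worst-Case Constant of a θ-Parametrized Inertial Forward–Backward Algorithm with Hessian-Driven Damping: A Threshold at θ = 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inertial forward–backward algorithm of Barik and Pattanaik, in which the vanishing damping $\alpha/t$, $\alpha\ge3$, is discretized with an implicit weight $\theta\ge0$. Under their step-size condition, we prove matching upper and lower bounds on the worst-case objective gap at every iteration $N$ beyond an explicit threshold. The constant in the $\mathcal O(1/N^2)$ rate has order $\alpha\theta^2$ for $\theta\ge1/2$. It has order $\alpha e^{2\alpha I(\theta)}$ for $0<\theta<1/2$, where $I$ is a relative entropy, and order $4^\alpha/\alpha^2$ for $\theta=0$, which is the familiar momentum $1-\alpha/d$. The implied factors depend only on the relative size of the Hessian damping, and on $\theta$ when $\theta<1/2$. The lower bounds are attained by smooth convex functions of one variable. In contrast, the exponential factor cancels for quadratic objectives and their Lipschitz perturbations, which include the Lasso and $\ell_1$-regularized logistic regression.

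**Keywords.** *Accelerated forward–backward method, Hessian-driven damping, Implicit–explicit discretization, Lower bounds, Nonlinear stability*

**MSC codes.** *37N40, 65K05, 90C25, 90C60*

## 1 Introduction

This paper concerns the composite problem

$$\min_{u\in\mathbb R^n}\Phi(u)=\phi(u)+\psi(u),\tag{1}$$

where $\phi$ is convex with an $L_\phi$-Lipschitz gradient and $\psi$ is proper, lower semicontinuous and convex.

The method FISTA of Beck and Teboulle [9] solves (1) at the rate $\mathcal O(1/d^2)$. Su et al. [14] related this acceleration to an inertial system with damping $\alpha/t$, and Attouch et al. [3, 5] added Hessian-driven damping to that system. He and Fang [12] derived from it a forward–backward method with subgradient corrections (AFBSC). In the absence of Hessian damping, Wang et al. [15] discretized the velocity with an implicit weight $\theta\ge0$ and an explicit weight $1-\theta$.

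Barik and Pattanaik [7] combined these two ideas. Given $\alpha\ge3$, $\theta\ge0$, $\beta\ge0$, $s>0$ and $\gamma=s+\beta\sqrt s$, their algorithm IAFBSC starts from $\zeta_0=\zeta_1=\nu_0$ and $\xi_1\in\partial\psi(\zeta_1)$. For $d\ge1$ it computes

$$\begin{cases}\nu_d=\zeta_d+\dfrac{d+\alpha(\theta-1)}{d+\alpha\theta}(\zeta_d-\zeta_{d-1})+\dfrac{(d+\alpha\theta-1)\beta\sqrt s}{d+\alpha\theta}\big(\xi_d+\nabla\phi(\nu_{d-1})\big),\\[2mm] \zeta_{d+1}=\mathrm{Prox}_{\gamma\psi}\big(\nu_d-\gamma\nabla\phi(\nu_d)\big),\\[1mm] \xi_{d+1}=-\nabla\phi(\nu_d)-(\zeta_{d+1}-\nu_d)/\gamma,\end{cases}\tag{2}$$

under the step-size condition

$$s+2\beta\sqrt s\ge L_\phi\gamma^2.\tag{3}$$

The choice $\theta=1-1/\alpha$ gives AFBSC. The choice $\theta=\beta=0$ gives the accelerated method with momentum $1-\alpha/d$, in the form used in [1, 3].

The rate $\mathcal O(1/d^2)$ is stated in [7, Theorem 7] for every $\theta\ge0$, and the explicit estimate [7, (36)] has a constant that is quadratic in $\alpha$. Since the experiments in [7] use $\alpha$ up to $100$, the size of this constant matters. However, the derivation multiplies an inequality by $d+1+\alpha(\theta-1)$, which is negative in the first iterations when $\theta$ is small and $\alpha$ is large. The usual remedy is to absorb these iterations into an unspecified constant, as Adly [1, Sect. 7] does for a related scheme. It is also remarked in [7], following [15], that small $\theta$ may be unstable and large $\theta$ inefficient. To our knowledge, neither effect has been quantified. The transient growth studied by Mohammadi et al. [13] is a different effect, which concerns constant momentum on strongly convex problems.

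In this work, we determine the order of the constant. For a minimizer $\zeta^*$, put

$$R=\max\{\|\zeta_1-\zeta^*\|,\|\nu_1-\zeta^*\|\}.$$

The second term accounts for the free choice of $\xi_1$, and it equals the first when $\beta\theta=0$. For fixed $(\alpha,\theta,\beta,s)$, define

$$\mathcal W_N=\sup\frac{\gamma\,(\Phi(\zeta_N)-\Phi(\zeta^*))}{R^2}.$$

The supremum is over all dimensions, all problems (1) satisfying (3), all minimizers, and all initial data with $R>0$.

**Main Contribution**

(a) Let $\sigma=s/\gamma$ and $I(\theta)=\log2+\theta\log\theta+(1-\theta)\log(1-\theta)$. For all $\alpha\ge3$ and $N\ge9\alpha(1+\theta)/\sigma$, we prove (Theorems 5 and 7, with Lemma 2)

$$N^2\,\mathcal W_N\asymp\begin{cases}4^\alpha/\alpha^2,&\theta=0,\\ \alpha\,e^{2\alpha I(\theta)},&0<\theta<1/2,\\ \alpha\,\theta^2,&\theta\ge1/2.\end{cases}$$

The implied factors depend only on $\sigma$, and also on $\theta$ in the middle case. Thus, for fixed $\sigma$ and $\theta$, the constant is polynomial in $\alpha$ if and only if $\theta\ge1/2$. Hessian damping does not move this threshold.

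(b) It follows that the rate $\mathcal O(1/d^2)$ holds for all $\theta\ge0$, but the estimate [7, (36)] fails for each $\theta<1/2$ once $\alpha$ is large. Moreover, for large $N$, no $\theta$ improves the worst case of AFBSC by more than a factor depending on $\sigma$.

(c) Suppose that $\phi$ is a convex quadratic plus an $M$-Lipschitz function and that $\psi$ is $M$-Lipschitz. For all $\theta<1/2$ and $N\ge C\alpha$, with $C=C(\sigma)$, we bound the gap by $C\alpha(R+\alpha\gamma M)^2/(\gamma N^2)$ (Theorem 10). The lasting exponential loss is therefore a nonlinear effect, and both test problems of [7] are immune to it.

Sect. 2 fixes the notation, and Sect. 3 reformulates the algorithm and gives a first example. Sect. 4 proves the upper bound and Sect. 5 the lower bounds. Sect. 6 establishes the cancellation in (c), and Sect. 7 concludes.

## 2 Preliminaries

The following assumption is in force throughout.

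**Assumption 1.** *The functions $\phi,\psi$ are as in (1), $\Phi$ has a minimizer $\zeta^*$, $\alpha\ge3$, and (3) holds.*

After a translation, we take $\zeta^*=0$. Put $\sigma=s/\gamma\in(0,1]$ and $\rho=1-\sigma$, so that (3) reads $\gamma L_\phi\le1+\rho=2-\sigma$. The letter $C$ denotes positive constants that depend only on $\sigma$ and may change from line to line. We write $[x]_+=\max\{x,0\}$ and

$$T=\mathrm{Prox}_{\gamma\psi}\circ(\mathrm{Id}-\gamma\nabla\phi),\qquad F=\gamma(\Phi-\Phi(0)),\qquad F_d=F(\zeta_d).$$

The first lemma is standard; see [8, 9] and [7, (26)].

**Lemma 1.** *For $\nu,w\in\mathbb R^n$ and $g=\nu-T\nu$, we have $\|T\nu\|\le\|\nu\|$ and*

$$F(T\nu)\le F(w)+\langle g,\nu-w\rangle-\frac\sigma2\|g\|^2.\tag{4}$$

*Proof.* The map $T$ is nonexpansive because $\gamma L_\phi\le2$, and $T0=0$. Convexity of $\phi$ and $\psi$, together with the descent lemma, gives $F(T\nu)\le F(w)+\langle g,T\nu-w\rangle+\frac{\gamma L_\phi}2\|g\|^2$. Now use $T\nu=\nu-g$ and $\gamma L_\phi\le2-\sigma$. □

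Set $\Delta=1/(\alpha-1)\le1/2$ and $t_d=(d+\alpha\theta)\Delta$ for $d\ge0$. For $d\ge1$, set

$$r_d=\frac{1-t_d}{t_d},\qquad \bar r_d=\max\{1,r_d\},\qquad A=\prod_{d\ge2}\bar r_d.$$

Note that $|r_d|\le1$ exactly when $t_d\ge1/2$. Let $p\ge1$ be the first index with $t_p\ge1$, and let $N_0=\lceil9\alpha(1+\theta)/\sigma\rceil$. Then

$$t_{p-1}\ge\frac12,\qquad t_p\le\frac32(1+\theta),\qquad \frac{9(1+\theta)}\sigma\le\frac N\alpha\le t_N\le\frac{3N}\alpha\quad(N\ge N_0).\tag{5}$$

**Lemma 2.** *(i) If $\theta\ge1/2$, then $A=1$. If $0<\theta<1/2$, then $A\asymp e^{\alpha I(\theta)}$, with factors depending only on $\theta$. If $\theta=0$, then $A\asymp2^\alpha\alpha^{-3/2}$.*

*(ii) For $2\le i\le p-2$, let $\Pi_i=r_ir_{i+1}\cdots r_{p-2}$. Then $\Pi_i\le1$ and $\sum_{i=2}^{p-2}\Pi_i\le3$.*

*Proof.* (i) If $\theta\ge1/2$, then $t_d>1/2$ for all $d$. For $0<\theta<1/2$, we have $\log A=\sum_{d\ge2}f(t_d)$, where $f(t)=\log\max\{1,(1-t)/t\}$ is nonincreasing and bounded on $[\theta,\infty)$. Since $t_2-\theta=(2+\theta)\Delta$, comparison with an integral gives

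$$\log A=(\alpha-1)\int_\theta^{1/2}f(t)\,dt+\mathcal O(f(\theta))=(\alpha-1)I(\theta)+\mathcal O(f(\theta)).$$

For $\theta=0$, we have $A=\frac1{\alpha-2}\binom{\alpha-2}{\lfloor(\alpha-1)/2\rfloor}$, and Stirling's formula applies.

(ii) For $d<p$, we have $r_d\le(t_p-t_d)/t_d\le(p-d)/d$. Hence $\Pi_i\le(p-1)/\binom{p-1}{i-1}$. This bound equals $1$ for $i=2$ and is at most $2/(p-2)$ for $3\le i\le p-2$. □

## 3 Reformulation of the discretization

Let $g_d=\gamma(\xi_{d+1}+\nabla\phi(\nu_d))$ for $d\ge0$. The first line of (2) becomes

$$\nu_d=\zeta_d+\mu_d(\zeta_d-\zeta_{d-1})+\rho_dg_{d-1},\qquad \mu_d=\frac{t_{d-1}-1}{t_d},\quad\rho_d=\rho\,\frac{t_{d-1}}{t_d}.\tag{6}$$

Define $z_d=t_d\nu_d+(1-t_d)\zeta_d$. Then (6) is equivalent to

$$z_d=t_{d-1}\zeta_d+(1-t_{d-1})\zeta_{d-1}+\rho t_{d-1}g_{d-1}.\tag{7}$$

Hence $z_1=\zeta_1+\rho t_0g_0$, and for $d\ge1$,

$$\nu_d=\Big(1-\frac1{t_d}\Big)\zeta_d+\frac{z_d}{t_d},\qquad\zeta_{d+1}=T\nu_d=\nu_d-g_d,\qquad z_{d+1}=z_d-\sigma t_dg_d.\tag{8}$$

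This is a recursion for the pair $(\zeta_d,z_d)$, whose size we measure by $X_d=\max\{\|\zeta_d\|,\|z_d\|\}$. With $e_d=\nu_d-z_d$, it gives

$$e_d=-r_d(\zeta_d-z_d),\qquad\zeta_{d+1}-z_{d+1}=e_d-(1-\sigma t_d)g_d.\tag{9}$$

Without the term $g_d$, the difference $\zeta_d-z_d$ alternates in sign and grows as long as $t_d<1/2$. By Lemma 2(ii), it shrinks back by the time $t_d$ reaches $1$. The question is whether the objective can transfer this oscillation to $z_d$ while it is large. A single constraint already does so.

**Example 1.** Minimize $\phi(x)=x$ over $x\ge0$, with $\beta=0$, $s=1$ and $\zeta_1=1$. Then $\zeta_{d+1}=[\nu_d-1]_+$ and $\zeta_2=0$. If $\theta\ge1/2$, then $\nu_2=-\mu_2\le1$, so $\zeta_d=0$ for all $d\ge2$.

Now let $\theta=0$ and $\alpha=4m$ for an integer $m\ge3$. Then $\nu_d=(2-\alpha/d)\zeta_d+(\alpha/d-1)\zeta_{d-1}$. By induction, $\zeta_{2i}=0$ and $\zeta_{2i+1}\ge\frac{2m-i}i\zeta_{2i-1}-1$ for $1\le i\le m$. Therefore

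$$\zeta_{2m+1}\ge\binom{2m-1}m\Big(1-\sum_{i=1}^m\binom{2m-1}i^{-1}\Big)\ge\frac{2m-3}{2m-1}\binom{2m-1}m.$$

By (7), $z_{2m+1}\ge\zeta_{2m+1}/2$, and for $d\ge\alpha$ the point $\zeta_d$ is a convex combination of $z_\alpha,\dots,z_d$. Since $g_d\le1$, (8) gives

$$\Phi(\zeta_d)\ge\frac{\zeta_{2m+1}}2-\frac{d^2}{2(\alpha-1)}\qquad(d\ge\alpha).$$

For $(\alpha,\theta)=(100,0)$, a pair tested in [7, Table 1], the gap thus exceeds $10^{13}$ for all $100\le d\le5\cdot10^7$.

## 4 Construction of Lyapunov functions

The next two lemmas apply to any solution of (8) for $d\ge j$, started from an arbitrary pair $(\zeta_j,z_j)$. While $t_d<1$, the usual Lyapunov argument is unavailable. We use instead a quadratic energy without function values, in the spirit of Dahlquist's G-stability [10].

**Lemma 3.** *If $1\le j\le p$, then $X_p\le CX_j\prod_{d\ge j}\bar r_d$.*

*Proof.* We may assume $j<p$. For $j\le d<p$, put

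$$w_d=\frac{\sigma t_d}{1-\sigma t_d},\qquad\mathcal H_d=\|z_d\|^2+w_d\|e_d\|^2.$$

Expanding the squares by (8) and (9), and then using Lemma 1, we get

$$\|z_{d+1}\|^2+w_d\|\zeta_{d+1}-z_{d+1}\|^2=\mathcal H_d-\sigma t_d\big(\|\nu_d\|^2-\|\zeta_{d+1}\|^2\big)\le\mathcal H_d.\tag{10}$$

The numbers $w_dr_d=\sigma(1-t_d)/(1-\sigma t_d)$ are at most $1$ and nonincreasing. The first property and (9) give $\mathcal H_j\le5\bar r_jX_j^2$. The second gives $w_{d+1}r_{d+1}^2\le w_dr_dr_{d+1}$ for $d+1<p$, so (9) and (10) yield $\mathcal H_{d+1}\le\bar r_d\bar r_{d+1}\mathcal H_d$. Consequently,

$$\mathcal H_{p-1}\le5X_j^2\prod_{d\ge j}\bar r_d^{\,2}.$$

To finish, apply (10) with $d=p-1$, where $w_{p-1}\ge\sigma/2$. □

Once $t_d\ge1$, we use a form of the energy in [7, 12]. To gain a factor $\alpha$, we combine it with a second, monotone energy. For $\beta=0$ this device is due to Attouch and Peypouquet [4]; see also Attouch and Cabot [2].

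**Lemma 4.** *Let $t_j\ge1$ and $\|\zeta_j\|,\|\nu_j\|\le Y$. Then $X_d\le5t_jY$ for all $d\ge j$, and*

$$F_N\le\frac{Ct_j^2Y^2}{\alpha\,t_N^2}\qquad\text{whenever }t_N\ge\frac{6t_j}\sigma.$$

*Proof.* Put $\mathcal E_d=2\sigma t_{d-1}^2F_d+\|z_d\|^2$ and $E=20t_j^2Y^2$. We have $\|g_j\|\le2Y$, $\|z_j\|\le2t_jY$ and $\|z_{j+1}\|\le4t_jY$. Also $F_{j+1}\le2Y^2$ by (4). Thus $\mathcal E_{j+1}\le E$.

For $d>j$, add (4) with $w=0$ to $t_d-1$ times (4) with $w=\zeta_d$. This gives

$$t_dF_{d+1}-(t_d-1)F_d\le\langle g_d,z_d\rangle-\frac{\sigma t_d}2\|g_d\|^2=\frac{\|z_d\|^2-\|z_{d+1}\|^2}{2\sigma t_d}.$$

Since $t_{d-1}^2-t_d(t_d-1)\ge(1-2\Delta)t_d$, we obtain

$$\mathcal E_{d+1}\le\mathcal E_d-2\sigma(1-2\Delta)t_dF_d.\tag{11}$$

Hence $\|z_d\|\le\sqrt E$ for $d\ge j$. Moreover $\|\zeta_{d+1}\|\le\|\nu_d\|\le X_d$, so $X_d\le\sqrt E$ by induction. We also get $t_d^2F_d\le2E/\sigma$ for $d>j$, which proves the lemma when $\alpha\le5$.

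Let $\alpha>5$. Then (11) gives $\sum_{d>j}t_dF_d\le E/\sigma$. Let $i>j$ be the first index with $\sigma t_i\ge2$, so that $t_i\le3t_j/\sigma$. For $d\ge i$, put

$$v_d=\nu_d-\zeta_d,\quad a_d=1-\frac1{t_d},\quad b_d=\sigma-\frac1{t_d},\quad V_d=F_d+\frac{\|v_d\|^2}{2b_d}.$$

The sequence $b_d$ is increasing, and $\sigma/2\le b_d\le a_d$. By (8), $t_{d+1}v_{d+1}=t_d(a_dv_d-b_dg_d)$. Using (4) with $w=\zeta_d$, we find

$$\begin{aligned}V_{d+1}-V_d&\le\langle g_d,v_d\rangle-\frac\sigma2\|g_d\|^2+\frac{\|a_dv_d-b_dg_d\|^2-\|v_d\|^2}{2b_d}\\&=\frac1{t_d}\Big(\langle g_d,v_d\rangle-\frac12\|g_d\|^2-\frac{1+a_d}{2b_d}\|v_d\|^2\Big)\le-\frac{V_d-F_d}{t_d}.\end{aligned}$$

Thus $V_d$ is nonincreasing. Since $t_d^2-t_{d-1}^2\le t_d/2$, we also have

$$t_d^2V_{d+1}-t_{d-1}^2V_d\le t_dF_d-\tfrac12t_dV_d.$$

Now $t_i\|v_i\|=\|z_i-\zeta_i\|\le2\sqrt E$, so $t_i^2V_i\le CE$. Summation gives $F_N\sum_{d=i}^Nt_d\le\sum_{d\ge i}t_dV_d\le CE$. Finally, $t_N\ge2t_i$ implies

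$$\sum_{d=i}^Nt_d\ge\frac{\alpha-1}2(t_N^2-t_i^2)\ge\frac38(\alpha-1)t_N^2.\qquad\square$$

**Theorem 5.** *Under Assumption 1, for all $\theta\ge0$ and $N\ge N_0$,*

$$\mathcal W_N\le C\,\frac{\alpha(1+\theta)^2A^2}{N^2}.$$

*Proof.* If $p\ge2$, then $z_2=(1-t_1)\zeta_1+\rho t_1\nu_1+\sigma t_1\zeta_2$ is a convex combination, so $X_2\le R$. Lemma 3 with $j=2$ and the inequality $\|\nu_p\|\le X_p$ give

$$\|\zeta_p\|,\ \|\nu_p\|\le CAR.\tag{12}$$

For $p=1$, (12) holds by the definition of $R$. Apply Lemma 4 with $j=p$ and use (5). □

## 5 Lower bounds for the generated sequence

Our examples first throw the iterate to a distance $D$ and then make it return along a gentle slope. The slope is the Huber-type construction of Drori and Teboulle [11]. The main work is to make $D$ as large as Theorem 5 allows.

Fix $N\ge N_0$, $D>0$ and $0<\kappa\le1/8$. Let $G:\mathbb R\to\mathbb R$ be nondecreasing, $1$-Lipschitz and zero on $(-\infty,0]$. Take $n=1$, $\psi=0$, $\zeta_1=x_0$, and define $\phi$ by

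$$\gamma\phi'(x)=G(x)-\min\{\varepsilon,[-x-D/4]_+\},\qquad\varepsilon=\frac{\kappa D}{Nt_N}.\tag{13}$$

Then $\phi$ is convex, $0$ is a minimizer, and (3) holds with $L_\phi=1/\gamma$. Moreover $g_d=\gamma\phi'(\nu_d)\ge-\varepsilon$ and $R\le2|x_0|$. We shall arrange that

$$\zeta_d\le-D/2\qquad(N_0\le d\le N).\tag{14}$$

Since $F(x)\ge\varepsilon D/8$ for $x\le-D/2$, (14) and (5) imply

$$\frac{F_d}{R^2}\ge\frac\kappa{96}\,\frac{D^2}{x_0^2}\,\frac\alpha{N^2}\qquad(N_0\le d\le N).\tag{15}$$

**Lemma 6.** *For problem (13), suppose that $z_i\le-D$ and $\zeta_j\le2^{\alpha-3}D$ for some $i\le j$ with $1\le t_j\le t_{N_0}/4$. Then (14) holds.*

*Proof.* By (8), $z_d\le-D+\varepsilon Nt_N\le-7D/8$ for $i\le d\le N$. Hence $u_d=\zeta_d+7D/8$ satisfies $u_{d+1}\le(1-1/t_d)u_d+\varepsilon$ for $j\le d<N$, and $u_j\le2^{\alpha-2}D$. For $N_0\le d\le N$,

$$\prod_{l=j}^{d-1}\Big(1-\frac1{t_l}\Big)\le\exp\Big(-\sum_{l=j}^{d-1}\frac1{t_l}\Big)\le\Big(\frac{t_j}{t_d}\Big)^{\alpha-1}\le4^{1-\alpha}.$$

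Therefore $u_d\le2^{-\alpha}D+N\varepsilon\le D/4$. □

**Theorem 7.** *Let $\alpha\ge3$, $\theta\ge0$ and $N\ge N_0$. Then*

*(i) $\mathcal W_N\ge\alpha/(768N^2)$;*

*(ii) $\mathcal W_N\ge c\,\alpha(1+\theta)^2A^2/N^2$, where $c>0$ depends only on $\sigma$ if $\theta\ge1/2$, and only on $(\sigma,\theta)$ if $\theta<1/2$.*

*Both bounds are attained by problems with $n=1$ and $\psi=0$, which depend on the parameters and on $N$.*

*Proof.* (i) Take $G=0$, $x_0=-1$, $D=1$ and $\kappa=1/8$, so that $|g_d|\le\varepsilon$ for all $d$. By (6) and (9),

$$|\zeta_2-z_2|\le2t_N\varepsilon,\qquad|\zeta_{l+1}-z_{l+1}|\le|r_l||\zeta_l-z_l|+t_N\varepsilon\quad(2\le l<N).$$

Let $N_0\le d\le N$. Lemma 2(ii) and (5) give $|r_i\cdots r_{d-1}|\le1$ for all $2\le i<d$. Hence $|\zeta_d-z_d|\le Nt_N\varepsilon=1/8$. By (8), also $|z_d-x_0|\le1/8$. So (14) holds, and (15) gives (i).

(ii) Part (i) covers every range of parameters in which $(1+\theta)A$ is bounded. Two cases remain.

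**Case 1: $\theta$ is large.** Let $K=\lceil2/\sigma\rceil$ and $x_0=K^2+1$, and assume $\theta\ge2x_0$. Take $G(x)=\min\{1,[x]_+\}$, $D=\theta/2$ and $\kappa=1/8$.

Here $\mu_d,\rho_d\in[0,1]$ and $g_0=1$. Induction in (6) shows that, for $1\le d\le K$,

$$\nu_d\ge x_0-d^2\ge1,\qquad g_d=1,\qquad-d\le\zeta_{d+1}-\zeta_d\le0.$$

Consequently $\zeta_{K+1}\le x_0\le D$, and

$$z_{K+1}=x_0+\rho t_0-\sigma\sum_{d=1}^Kt_d\le x_0-t_1\le x_0-\theta\le-D.$$

Since $1\le t_{K+1}\le2\theta\le t_{N_0}/4$, Lemma 6 applies with $i=j=K+1$. Then (15) gives (ii).

**Case 2: $\theta<1/2$ is fixed and $\alpha$ is large.** In this case all constants, including the threshold for $\alpha$, depend only on $(\sigma,\theta)$. A unit slope will start the oscillation, and a distant quadratic wall will transfer it to $z_d$.

*Step 1: choice of the problem.* Let $m$ be the largest even index with $t_m\le1/2$. Put $A_1=1$ and $A_d=r_2\cdots r_d$ for $2\le d\le m$. This sequence is nondecreasing. For large $\alpha$ we have $r_{m+1}\le2$, so $A/2\le A_m\le A$.

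Fix $\tau\in(\theta,1/2)$. While $t_d\le\tau$, we have $A_d\ge((1-\tau)/\tau)^{d-1}$. The number of such indices grows linearly in $\alpha$, so $A_d$ is exponentially large at each of the at most $\alpha$ remaining indices. Hence there is a constant $\Sigma\ge1$ with

$$\sum_{d=1}^mA_d^{-1}\le\sum_{d=1}^mA_d^{-1/2}\le\Sigma.$$

Define

$$\delta=\frac{\sigma(1-2\theta)}8,\quad C_1=2\Sigma+4,\quad x_0=1+\frac{C_1\Sigma^2}{\delta^2},\quad\kappa=\frac\delta{4C_1},\quad B=\delta A_m,\quad D=\frac{\sigma\delta B}{12C_1},$$

and take $G(x)=\min\{1,[x]_+\}+[x-B]_+$. By Lemma 2(i), for large $\alpha$ we have $m\le B$ and $x_0+1\le D\le B/2$. In particular,

$$g_0=1,\qquad x_0\le z_1\le x_0+1,\qquad0\le e_1\le\rho(1-t_1).$$

Write $g_d=g_d^0+g_d^+-g_d^-$, where

$$g_d^0=\min\{1,[\nu_d]_+\},\qquad g_d^+=[\nu_d-B]_+,\qquad g_d^-=\min\{\varepsilon,[-\nu_d-D/4]_+\}.$$

*Step 2: a constant slope excites the oscillation.* By (9), for $k\le m$,

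$$\frac{(-1)^ke_k}{A_k}=-e_1+\sum_{d=1}^{k-1}(-1)^{d-1}\frac{(1-\sigma t_d)g_d}{A_d}.\tag{16}$$

Let $S$ be the right side for $k=m$, with every $g_d$ replaced by $1$. The numbers $P_d=(1-t_d)/A_d$ are decreasing and satisfy $P_{d+1}=t_{d+1}/A_d$. Therefore

$$\frac{1-\sigma t_d}{A_d}=\rho\,\frac{P_d+P_{d+1}}{1+\Delta}+\sigma P_d.$$

The alternating sum of the first terms telescopes. As $m$ is even, we obtain, for large $\alpha$,

$$S\ge-\rho P_1+\rho\,\frac{P_1+P_m}{1+\Delta}+\sigma(P_1-P_2)\ge\sigma(1-t_1-t_2)-\frac1\alpha\ge7\delta.\tag{17}$$

*Step 3: deviations from the constant slope.* From (8) and (16), for $k\le m$,

$$|\nu_k-x_0|\le|z_k-x_0|+|e_k|\le2A_k\Big(1+\sum_{d=1}^{k-1}\frac{|g_d|}{A_d}\Big).\tag{18}$$

The right side is at most $C_1A_k$ whenever the sum is at most $\Sigma+1$. We use this three times.

First, suppose $k\le m$ is the first index with $g_k^++g_k^->0$. Then $|\nu_k-x_0|\ge D/4$, so $A_k\ge D/(4C_1)$. Whether or not such an index exists, we conclude that

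$$\sum_{d=1}^m\frac{g_d^-}{A_d}\le\frac{4C_1N\varepsilon}D\le\delta.\tag{19}$$

Second, by (19), the sum in (18) is at most $\Sigma+1$ up to and including the first index $k\le m$ with $g_k^+>0$. At that index $\nu_k-x_0\ge B/2$. Thus, for $d\le m$,

$$g_d^+>0\quad\Longrightarrow\quad A_d\ge\frac B{2C_1}=\frac{\delta}{2C_1}A_m.\tag{20}$$

Third, suppose $A_k\le\Sigma^2/\delta^2$. Then $A_k<B/(2C_1)$, so $g_d^+=0$ for $d\le k$. Now (18) gives $\nu_k\ge1$, that is, $g_k^0=1$. Hence

$$\sum_{d=1}^m\frac{1-g_d^0}{A_d}\le\frac\delta\Sigma\sum_{d=1}^mA_d^{-1/2}\le\delta.\tag{21}$$

*Step 4: the wall delivers a large impulse.* Let $\Gamma=\sum_{d=1}^mg_d^+$. Combining (16), (17) and (19)–(21) gives

$$e_m\ge5B-\frac{2C_1}\delta\Gamma.$$

By (8), $z_m\ge-m-\Gamma\ge-B-\Gamma$. Therefore

$$\Gamma\ge g_m^+\ge z_m+e_m-B\ge3B-\Big(1+\frac{2C_1}\delta\Big)\Gamma,$$

and so $\Gamma\ge\delta B/C_1$.

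If $t_d<1/4$, then $A_m/A_d$ contains a factor $r_l\ge2$ for every $l$ with $1/4\le t_l\le1/3$. For large $\alpha$, (20) therefore forces $t_d\ge1/4$ whenever $d\le m$ and $g_d^+>0$. It follows that

$$z_{m+1}\le x_0+1-\frac{\sigma\Gamma}4+N\varepsilon\le D-3D+D=-D.$$

Finally, (12) gives $\zeta_p\le2CAx_0$. Since $D$ is at least a constant multiple of $A$, this is at most $2^{\alpha-3}D$ for large $\alpha$. By (5), Lemma 6 applies with $i=m+1$ and $j=p$. Then (15) gives (ii). □

**Remark 1.** In Case 2, $F_1$ and $z_1$ are bounded independently of $\alpha$, so the right side of [7, (36)] is $\mathcal O(\alpha^2/(sN^2))$. That estimate therefore fails for each $\theta<1/2$ and all large $\alpha$. Also, Theorem 5 gives $\mathcal W_N\le C\alpha/N^2$ for AFBSC. By Theorem 7(i), for large $N$ no $\theta$ improves on AFBSC by more than a factor depending on $\sigma$.

**Remark 2.** For sufficiently large $N$, depending on the parameters, the lower bounds hold in dimension two for $\min_{1\le d\le N}F_d$ as well, up to an absolute factor. To see this, add a coordinate $y$ with objective $\lambda y^2/(2\gamma)$, started at $1$. Its iterates are polynomials in $\lambda$ that equal $1$ at $\lambda=0$. Choose $\lambda\in(0,1)$ so that none of the first $N_0$ vanishes. Then $\min_{d\le N_0}F_d$ has a positive lower bound independent of $N$, and (15) covers the other indices.

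## 6 The Lasso and $\ell_1$-regularized logistic regression problems

We now show that linear dynamics leave no lasting exponential trace of the oscillation. We first study scalar solutions of (8) with $g_d=\lambda\nu_d$ for $d\ge j$, started from an arbitrary pair $(\zeta_j,z_j)$. We call these *$\lambda$-solutions*.

The key is a positive solution of the adjoint recurrence. We construct it by Laplace's classical integral method for recurrences with linear coefficients. Transform methods have been used for the asymptotics of Nesterov's method on quadratics by Bach [6].

**Lemma 8.** *If $0\le\lambda\le1$ and $2\le j\le p-2$, then every $\lambda$-solution satisfies $X_{p-1}\le8X_j$.*

*Proof.* By continuity, assume $0<\lambda<1$. Put $q=1-\lambda$, $\bar q=1-\sigma\lambda\ge q$ and

$$Q(u)=1-\bar qu-qu(1-u)=q(1-u)^2+\lambda(1-\rho u).$$

This polynomial is positive on $[0,1]$. Let $U>1$ be its first positive zero, with $U=\infty$ if there is none. Define

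$$\Omega(u)=\exp\Big(q(\alpha-2)\int_0^u\frac{1-y}{Q(y)}\,dy\Big),\qquad\ell(k)=\int_0^Uu^{k-1}\frac{\Omega(u)}{Q(u)}\,du.$$

If $U=\infty$, then $\Omega(u)\asymp u^{2-\alpha}$ at infinity. If $U<\infty$, then $\Omega$ decreases to $0$ near $U$, and $\Omega/Q=\Omega'/(q(\alpha-2)(1-u))$ is integrable there. In both cases, $0<\ell(k)<\infty$ for $0<k<\alpha$, and $u^{k-1}\Omega$ vanishes at both endpoints for $1<k<\alpha-1$. For such $k$, we integrate the identity

$$(u^{k-1}\Omega)'=u^{k-2}\frac\Omega Q\big[(k-1)(1-\bar qu)+q(\alpha-1-k)u(1-u)\big]$$

and obtain

$$(k-1)\big(\ell(k-1)-\bar q\,\ell(k)\big)=q(\alpha-1-k)\big(\ell(k+1)-\ell(k)\big).$$

Put $\eta_d=\ell(d+\alpha\theta+1)/\ell(d+\alpha\theta)$ for $1\le d\le p-1$. With $k=d+1+\alpha\theta$, the last identity becomes

$$t_d\Big(\frac1{\eta_d}-\bar q\Big)=q(1-t_{d+1})(\eta_{d+1}-1)\qquad(1\le d\le p-2).\tag{22}$$

The Cauchy–Schwarz inequality gives $\eta_d\le\eta_{d+1}$. If $\eta_{d+1}<1$, the left side of (22) would be positive and the right side negative. Hence $\eta_{d+1}\ge1$, and then (22) gives $\eta_d\le1/\bar q$. Thus

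$$1\le\eta_d\le1/\bar q\le1/q\qquad(2\le d\le p-2).\tag{23}$$

Now define

$$K_d=t_d\nu_d+(1-t_d)\eta_d\zeta_d=z_d+(1-t_d)(\eta_d-1)\zeta_d.$$

We have $\zeta_{d+1}=q\nu_d$ and $z_{d+1}=z_d-(1-\bar q)t_d\nu_d$. So (22) gives, for $j\le d\le p-2$,

$$K_{d+1}=z_{d+1}+t_d\Big(\frac1{\eta_d}-\bar q\Big)\nu_d=z_d+t_d\Big(\frac1{\eta_d}-1\Big)\nu_d=\frac{K_d}{\eta_d}.\tag{24}$$

Since $|K_j|\le\eta_jX_j$, it follows that $|K_d|\le X_j$ for $j<d\le p-1$. Solving the definition of $K_d$ for $\nu_d$ and using $q\eta_d\le1$, we get

$$|\nu_d|\le r_d|\nu_{d-1}|+(1+r_d)X_j\qquad(j<d\le p-2).$$

By (8), also $|\nu_j|\le r_jX_j+(1+r_j)X_j$. Iterating and applying Lemma 2(ii),

$$|\nu_{p-2}|\le\Big(1+2\sum_{i=j}^{p-2}\Pi_i\Big)X_j\le7X_j.$$

Hence $|\zeta_{p-1}|\le7X_j$. The first equality in (24), with (23), gives $|z_{p-1}|\le8X_j$. □

The next lemma also covers the long steps $\gamma>1/L_\phi$ allowed by (3).

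**Lemma 9.** *Let $\alpha\ge4$, $0\le\theta<1/2$ and $J=\lceil22\alpha/\sigma^2\rceil$. If $0\le\lambda\le1+\rho$ and $2\le j\le J$, then every $\lambda$-solution satisfies $X_J\le CX_j$.*

*Proof.* Note that $p\le J$ and $t_J\le C$. Suppose first that $\lambda\le1$. By Lemma 8, we may assume $j\ge p-1$. Then $\bar r_d=1$ for $d\ge j$, so by Lemma 3 we may assume $j\ge p$. Lemma 4 with $Y=X_j$ finishes this case.

Now let $\lambda=1+a$ with $0<a\le\rho$, and suppose $j>\alpha$. For $d\ge j+2$, (6) reads

$$\nu_d=\big[(1+a)\rho_d-a(1+\mu_d)\big]\nu_{d-1}+a\mu_d\nu_{d-2},$$

where $0\le\mu_d\le1$ and $a\mu_d\le\rho_d\le\rho$. The absolute values of the two coefficients add up to

$$\max\{(1+a)\rho_d-a,\ a(1+2\mu_d)-(1+a)\rho_d\}\le\max\{\rho,\,2a-a^2\}\le1-\sigma^2.$$

Since $1\le t_d\le C$ for $j\le d\le J$, we have $|\nu_j|,|\nu_{j+1}|\le CX_j$. If $j<J$, we also have $X_J\le C\max\{|\nu_{J-1}|,|\nu_J|\}$. Therefore

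$$X_J\le Ce^{-\sigma^2(J-j)/2}X_j\qquad(\alpha<j\le J).\tag{25}$$

Finally, suppose $j\le\alpha$. For $j\le d\le\alpha$ we have $t_d\le2$, so (8) gives $t_d|\nu_d|\le2X_d$ and

$$X_{d+1}\le\max\{2/t_d,5\}X_d\le\frac{10\alpha}dX_d.$$

Thus $X_{\lfloor\alpha\rfloor+1}\le e^{10\alpha}X_j$. Apply (25) from the index $\lfloor\alpha\rfloor+1$, and use $\sigma^2(J-\alpha-1)/2\ge10\alpha$. □

**Theorem 10.** *Let Assumption 1 hold and $0\le\theta<1/2$. Suppose that $\phi=\phi_0+\phi_1$, where $\phi_0$ is a convex quadratic, and that $\phi_1$ and $\psi$ are $M$-Lipschitz on $\mathbb R^n$. There is a constant $C$, depending only on $\sigma$, such that*

$$\Phi(\zeta_N)-\Phi(\zeta^*)\le\frac{C\alpha\,(R+\alpha\gamma M)^2}{\gamma N^2}\qquad(N\ge C\alpha).$$

*Proof.* If $\alpha<4$, then $A=1$ and Theorem 5 applies. Let $\alpha\ge4$. Then $p\ge2$, and $X_2\le R$ as in the proof of Theorem 5.

Let $H$ be the Hessian of $\phi_0$. Since $\|Hx\|\le L_\phi\|x\|+2M$ for all $x$, the eigenvalues of $\gamma H$ lie in $[0,1+\rho]$. Subtracting the optimality condition at $0$ from the definition of $g_d$, we get

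$$g_d=\gamma H\nu_d+h_d,\qquad\|h_d\|\le4\gamma M.$$

Thus $(\zeta_{d+1},z_{d+1})$ is obtained from $(\zeta_d,z_d)$ by one step of the linear recursion, followed by subtraction of $(h_d,\sigma t_dh_d)$. In an orthonormal eigenbasis of $H$, Lemma 9 bounds by $C$ the norm of the linear transition map from any index $j\in[2,J]$ to $J$. Variation of constants gives

$$X_J\le C\big(X_2+Jt_J\gamma M\big)\le C(R+\alpha\gamma M).$$

Now apply Lemma 4 with $j=J$ and $Y=X_J$, using $t_J\le C$ and $t_N\ge N/\alpha$. □

Theorem 10 covers the Lasso, where $\phi_1=0$, and $\ell_1$-regularized logistic regression, where $\phi_0=0$. For quadratic problems, $M=0$ and the bound is $C\alpha R^2/(\gamma N^2)$, uniformly in $\theta<1/2$. Example 1 shows that the cancellation can fail when $\psi$ is an indicator function.

**Remark 3.** The iterates can still be exponentially large before the cancellation occurs. Let $\theta=\beta=0$, $\psi=0$, $\gamma\phi(x)=x^2/4$ and $\zeta_1=1$, with $\alpha\ge10$ an even integer. Then

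$$2d\,\zeta_{d+1}=(2d-\alpha)\zeta_d+(\alpha-d)\zeta_{d-1},$$

so $\zeta_2=1/2$, $\zeta_3=\alpha/8$ and $\zeta_4<0$. The signs then alternate up to $d=\alpha/2$, and $|\zeta_{d+1}|\ge2|\zeta_{d-1}|$ for $4\le d\le\alpha/5$.

On the other hand, $y_d=2^{d/2}\zeta_d$ satisfies $d\,y_{d+1}-(\alpha-d)y_{d-1}=(2d-\alpha)y_d/\sqrt2$. This recurrence is invariant under $d\mapsto\alpha-d$, and it forces $y_{\alpha/2+1}=y_{\alpha/2-1}$. Hence $y_{\alpha-d}=y_d$ for $0\le d\le\alpha$, and $\zeta_\alpha=2^{-\alpha/2}$ exactly.

## 7 Conclusions

We have determined the order of the worst-case constant in the $\mathcal O(1/N^2)$ rate of IAFBSC for $N\ge N_0$. It is $\alpha\theta^2$ when the damping is discretized at least half implicitly, and it is exponential in $\alpha$ for each fixed $\theta<1/2$. The exponential factor cancels on quadratics and their Lipschitz perturbations, so good behavior on those problems is not evidence of stability. These worst-case results are compatible with the speedups observed in [7] on particular instances. We have not determined the sharp dependence on $\sigma$, or the behavior when $\theta\uparrow1/2$ and $\alpha\to\infty$ together.

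## References

[1] Adly, S.: A refined parameter condition in the Lyapunov analysis of IGAHD. arXiv:2608.28088 (2026)

[2] Attouch, H., Cabot, A.: Convergence rates of inertial forward-backward algorithms. SIAM Journal on Optimization 28(1), 849–874 (2018)

[3] Attouch, H., Chbani, Z., Fadili, J., Riahi, H.: First-order optimization algorithms via inertial systems with Hessian driven damping. Mathematical Programming 193(1), 113–155 (2022)

[4] Attouch, H., Peypouquet, J.: The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$. SIAM Journal on Optimization 26(3), 1824–1834 (2016)

[5] Attouch, H., Peypouquet, J., Redont, P.: Fast convex optimization via inertial dynamics with Hessian driven damping. Journal of Differential Equations 261(10), 5734–5783 (2016)

[6] Bach, F.: On the effectiveness of the z-transform method in quadratic optimization. arXiv:2507.03404 (2025)

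[7] Barik, M., Pattanaik, S.R.: Convergence analysis of an inertial dynamical system with Hessian-driven damping under θ-parametrized implicit–explicit discretization. Preprint

[8] Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer (2017)

[9] Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM Journal on Imaging Sciences 2(1), 183–202 (2009)

[10] Dahlquist, G.: G-stability is equivalent to A-stability. BIT 18, 384–401 (1978)

[11] Drori, Y., Teboulle, M.: Performance of first-order methods for smooth convex minimization: a novel approach. Mathematical Programming 145, 451–482 (2014)

[12] He, X., Fang, Y.: Accelerated forward-backward algorithms with subgradient corrections. Computational Optimization and Applications (2025)

[13] Mohammadi, H., Samuelson, S., Jovanović, M.R.: Transient growth of accelerated optimization algorithms. arXiv:2103.08017 (2021)

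[14] Su, W., Boyd, S., Candès, E.J.: A differential equation for modeling Nesterov's accelerated gradient method. JMLR 17(153), 1–43 (2016)

[15] Wang, T., Cai, X., Li, T.: On the $o(1/k^2)$ convergence rate analysis. Journal of Global Optimization (2025), as cited and described in [7]
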